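# A SHARP RESIDUAL BOUND AND ADMISSIBLE CONVERGENCE CURVES FOR SOR INNER-ITERATION GMRES FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BA-GMRES method with $\ell$ NR-SOR inner iterations is analysed in exact arithmetic for least squares problems with unit columns. A bound of Morikuni and Hayami in terms of the spectral radius of the iteration matrix fails for NR-SOR. For rank-deficient problems, every nonincreasing convergence curve is shown to occur with an almost arbitrary spectrum in the unit disc. A replacement valid for any rank is proved. The relative preconditioned residual after $k$ outer iterations is at most $(1+\mu^2+\dots+\mu^{2\ell})^{1/2}\mu^{k\ell}$, where $\mu^2$ is the convergence factor of NR-SSOR. Over problems of all sizes, neither the rate nor the constant can be improved. A criterion on $\mu$ for guaranteed convergence of the restarted method is also given. It is exact apart from a borderline case.

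**Key words.** least squares problems, inner-outer iteration, GMRES method, SOR method, worst-case convergence, prescribed convergence curve, restart

**AMS subject classifications.** 65F08, 65F10, 65F20, 47A45

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ have arbitrary rank, let $\boldsymbol b\in\mathbf R^m$, and consider the problem

$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|_2. \tag{1.1}$$

The BA-GMRES method [7] applies GMRES to (1.1) after multiplication from the left by an $n\times m$ preconditioner. Morikuni and Hayami [10, 11] defined this preconditioner, $B^{(\ell)}$, by $\ell$ steps of a stationary method. Their most successful choice was NR-SOR, the SOR method for the normal equation. For full column rank, [10, Theorem 2.7] states that the residuals $\boldsymbol r_k=\boldsymbol b-A\boldsymbol x_k$ satisfy

$$\|B^{(\ell)}\boldsymbol r_k\|_2\le 2\rho(H)^{k\ell}\,\|B^{(\ell)}\boldsymbol r_0\|_2, \tag{1.2}$$

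where $\rho(H)$ is the spectral radius of the iteration matrix $H$. (Our $\ell$ is their $l+1$.)

The bound (1.2) is attractive because its constant involves no condition number. However, its derivation bounds the field of values by the spectral radius. This is legitimate for normal $H$, but for NR-SOR the bound fails already for $n=2$ (Example 2.2). The later bounds of Morikuni and Hayami [12] and of Liao and Hayami [9] cover rank-deficient problems, but involve a Jordan decomposition or an eigenvector expansion. The classical energy estimate for SOR introduces the condition number of $A$ when it is converted to the Euclidean norm in the usual way.

For general matrices, Greenbaum, Pták, and Strakoš [6] showed that any nonincreasing GMRES convergence curve can occur with any nonzero eigenvalues. This does not settle the question for a structured class, where the admissible curves may be constrained [2]. An SOR iteration matrix is determined by the strictly lower triangle of a semidefinite matrix with unit diagonal, so such constraints might be expected.

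In this paper, we determine how much of (1.2) can be retained for NR-SOR. We assume exact arithmetic, columns of unit norm, and a relaxation parameter $0<\omega<2$. There are three results.

First, eigenvalues alone give no bound. Every nonsingular real matrix with spectral radius less than one is orthogonally similar to the restriction of an NR-SOR iteration matrix to an invariant subspace. The problem constructed is rank-deficient, and $H$ has only one further nonunit eigenvalue, which is arbitrarily small (Theorem 3.1). The theorem of [6] therefore carries over, under a mild condition on the prescribed eigenvalues (Theorem 3.2).

Second, a bound of the form (1.2) holds with the spectral radius of the *symmetric* sweep. Let $\mu^2$ be the largest nonunit eigenvalue of the NR-SSOR iteration matrix. Then, for any rank,

$$\|B^{(\ell)}\boldsymbol r_k\|_2\le\bigl(1+\mu^2+\dots+\mu^{2\ell}\bigr)^{1/2}\mu^{k\ell}\,\|B^{(\ell)}\boldsymbol r_0\|_2 \tag{1.3}$$

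(Theorem 4.1). The constant is less than $\sqrt{\ell+1}$, however ill-conditioned $A$ is. For every $\omega$, $\ell$, and $0<\mu<1$, it is the smallest constant valid for all $k$ and all problem sizes. This remains true for problems of full column rank if $\mu>|1-\omega|$ (Theorem 4.2).

Third, we determine for which $\mu$ the restarted method BA-GMRES($p$) is guaranteed to converge, apart from a borderline case (Theorem 4.4). For $p=\ell=1$, the threshold is $\mu^2=3/4$.

Section 2 reduces the method to a class of matrices and gives a model for this class. Section 3 constructs problems with prescribed inner iterations. Section 4 proves (1.3), its sharpness, and the restart criterion. Section 5 gives conclusions.

Below, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $(\cdot,\cdot)$ is the inner product, and $\mathcal R(A)$ is the range of $A$. The symbols $\preceq$ and $\prec$ denote the semidefinite and definite orders. We write $\mathcal P_k$ for the set of real polynomials $q$ of degree at most $k$ with $q(1)=1$.

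## 2. Framework for NR-SOR inner iterations.

Fix $0<\omega<2$ and $\ell\ge1$, and put $\gamma=2/\omega-1>0$. The columns $\boldsymbol a_1,\dots,\boldsymbol a_n$ of $A$ have unit norm. The inner and outer iterations start from zero.

### 2.1. NR-SOR inner-iteration BA-GMRES method.

Write $G=A^{\mathsf T}A=L+I+L^{\mathsf T}$ with $L$ strictly lower triangular, and set

$$M=\omega^{-1}I+L,\qquad B=M^{-1}A^{\mathsf T},\qquad H=I-BA,\qquad W=I-AB.$$

The preconditioner is $B^{(\ell)}=(I+H+\dots+H^{\ell-1})B$, so that $B^{(\ell)}A=I-H^\ell$. The matrix $W$ maps the residual before a sweep to the residual after it. Performing the sweep column by column [1] gives

$$W=T(\boldsymbol a_n)\cdots T(\boldsymbol a_1),\qquad T(\boldsymbol a)=I-\omega\boldsymbol a\boldsymbol a^{\mathsf T}. \tag{2.1}$$

Since $A^{\mathsf T}=MB$ and $M+M^{\mathsf T}-G=\gamma I$, we have the classical identities

$$HB=BW,\qquad I-W^{\mathsf T}W=\gamma B^{\mathsf T}B. \tag{2.2}$$

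The subspace $\mathcal R(A)$ is invariant under $W$, and $B$ maps it bijectively onto $\mathcal R(B)$. Hence, by (2.2),

$$\mu_\omega(A):=\|W|_{\mathcal R(A)}\|<1 .$$

The nonunit eigenvalues of $H$ are those of $W|_{\mathcal R(A)}$. A forward sweep followed by a backward sweep acts on residuals as $W^{\mathsf T}W$. Thus $\mu_\omega(A)^2$ is the largest nonunit eigenvalue of the NR-SSOR iteration matrix.

For a real matrix $C$ with $\rho(C)<1$, let

$$P(C)=\sum_{j\ge0}(C^j)^{\mathsf T}C^j,\qquad\text{so that}\qquad P(C)-C^{\mathsf T}P(C)C=I. \tag{2.3}$$

For $0<\mu<1$, let $\mathcal C_\mu$ be the class of such matrices, of any order, with $(1-\mu^2)P(C)\preceq I$. Every real matrix with $\rho(C)<1$ belongs to some $\mathcal C_\mu$. If $C\in\mathcal C_\mu$ and $0<t<1$, then $P(tC)\preceq I+t^2(P(C)-I)$. Therefore,

$$tC\in\mathcal C_{\mu'}\quad\text{for some }\mu'<\mu. \tag{2.4}$$

Restrictions to invariant subspaces are always represented in orthonormal bases. For $\boldsymbol v\ne\boldsymbol 0$, define

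$$\psi_k(C,\boldsymbol v)=\min_{q\in\mathcal P_k}\|q(C^\ell)\boldsymbol v\|/\|\boldsymbol v\|.$$

LEMMA 2.1. *If $\mu_\omega(A)\le\mu$, then $C=H|_{\mathcal R(B)}$ belongs to $\mathcal C_\mu$. Moreover, $\mathcal R(B^{(\ell)})=\mathcal R(B)$, and if $\boldsymbol v=B^{(\ell)}\boldsymbol b\ne\boldsymbol 0$, then BA-GMRES satisfies*

$$\|B^{(\ell)}\boldsymbol r_k\|/\|B^{(\ell)}\boldsymbol r_0\|=\psi_k(H,\boldsymbol v).$$

*Proof.* Let $\boldsymbol y\in\mathcal R(A)$. By (2.2),

$$\gamma\sum_{j\ge0}\|H^jB\boldsymbol y\|^2=\sum_{j\ge0}\bigl(\|W^j\boldsymbol y\|^2-\|W^{j+1}\boldsymbol y\|^2\bigr)=\|\boldsymbol y\|^2,$$

whereas $\gamma\|B\boldsymbol y\|^2\ge(1-\mu^2)\|\boldsymbol y\|^2$. This proves the first assertion. The second holds because $I+C+\dots+C^{\ell-1}$ is nonsingular. The third is the minimization property of GMRES for $(I-H^\ell)\boldsymbol x=\boldsymbol v$. ∎

*Example 2.2.* Let $n=2$, $\omega=1$, and $(\boldsymbol a_1,\boldsymbol a_2)=a\in(0,1)$. Then

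$$H=\begin{bmatrix}0&-a\\0&a^2\end{bmatrix},\qquad (I-H^\ell)\boldsymbol e_2=\begin{bmatrix}a^{2\ell-1}\\1-a^{2\ell}\end{bmatrix}.$$

Hence $\psi_1(H,\boldsymbol e_2)\ge a^{2\ell-1}/\sqrt2=\rho(H)^\ell/(\sqrt2\,a)$. Thus (1.2) fails for $a\le1/3$. Letting $a\to0$ shows that no larger constant repairs it.

### 2.2. A model for the inner iterations.

One operator dominates the whole class $\mathcal C_\mu$. The construction is a weighted form of the shift model for contractions [15, 16]. Put $\beta=(1-\mu^2)^{1/2}$. On real square summable sequences, define

$$S(\eta_0,\eta_1,\eta_2,\dots)=\mu\,(\eta_1/\beta,\ \eta_2,\ \eta_3,\dots).$$

LEMMA 2.3. *Let $C\in\mathcal C_\mu$ and let $q$ be a real polynomial. Then $\|q(C)\|\le\|q(S)\|$. If $(q(S)\eta,\eta)\ge0$ for all $\eta$, then $(q(C)\boldsymbol v,\boldsymbol v)\ge0$ for all $\boldsymbol v$.*

*Proof.* By (2.4) and continuity, we may assume that $C\in\mathcal C_{\mu'}$ with $\mu'<\mu$. Let $P=P(C)$. Then $C^{\mathsf T}PC=P-I\preceq\mu'^2P$. Let $\Delta$ be the positive square root of

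$$I-\beta^2P=\mu^2P-C^{\mathsf T}PC,$$

and put $\boldsymbol\xi_j=\mu^{-j-1}\Delta C^j\boldsymbol v$. The series $\sum_{j\ge0}\|\boldsymbol\xi_j\|^2$ telescopes to $(P\boldsymbol v,\boldsymbol v)$, the remainder tending to zero because $\mu'<\mu$. Hence

$$\|\boldsymbol v\|^2=\|\Delta\boldsymbol v\|^2+\beta^2(P\boldsymbol v,\boldsymbol v)=\|\boldsymbol\xi_0\|^2+\beta^2\sum_{j\ge1}\|\boldsymbol\xi_j\|^2 .$$

Thus $V\boldsymbol v=(\boldsymbol\xi_0,\beta\boldsymbol\xi_1,\beta\boldsymbol\xi_2,\dots)$ defines an isometry, and $VC=(S\otimes I)V$. Both assertions follow. ∎

Conversely, $S$ itself satisfies $\sum_{j\ge0}\|S^j\eta\|^2\le\beta^{-2}\|\eta\|^2$. Indeed, $\sum_j(S^j)^*S^j$ is diagonal, with entries $1,\beta^{-2},\beta^{-2},\dots$.

For $0<t<1$, the sequence $(1/\beta,t,t^2,\dots)$ is an eigenvector of $S$ with eigenvalue $\mu t$. Let $\mathcal D$ be the linear span of these eigenvectors. It is dense, since a power series that vanishes on $(0,1)$ is zero. Each vector in $\mathcal D$ lies in a finite-dimensional invariant subspace on which $S$ is a nonsingular member of $\mathcal C_\mu$.

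We identify $\eta$ with the function $g(z)=\eta_0/\beta+\sum_{j\ge1}\eta_jz^j$. Then $S^*$ is multiplication by $\mu z$, and

$$\|\eta\|^2=\|g\|_\mu^2:=\int|g|^2-\mu^2g(0)^2. \tag{2.5}$$

Here and below, $\int$ denotes the mean over the unit circle.

## 3. Least squares problems with prescribed inner iterations.

This section gives two converses to Lemma 2.1.

### 3.1. Rank-deficient problems.

Products of orthogonal projections were characterized by Kuo and Wu [8] and Oikhberg [13]. For $\omega=1$, the factorization in the next proof is a case of their results. We give a direct argument for all $\omega$, and then use (2.2) to recover the inner product in which GMRES works.

THEOREM 3.1. *Let $C\in\mathcal C_\mu$ be nonsingular of order $r$, and let $0<\varepsilon<1-\mu$. There exist a matrix $A$ of rank $r+1$ with unit columns and a matrix $Q$ such that*

$$HQ=QC,\qquad Q^{\mathsf T}Q=I,\qquad\mathcal R(Q)\subseteq\mathcal R(B),\qquad\mu_\omega(A)\le\mu+\varepsilon .$$

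*The nonunit eigenvalues of $H$ are those of $C$ and one further eigenvalue of modulus at most $\varepsilon$.*

*Proof.* Let $J$ consist of the first $r$ columns of the identity of order $r+1$, and let $\boldsymbol e$ be the last column. Call $X\in\mathbf R^{r\times r}$ *attainable* if $W'J=JX$ for some finite product $W'$ of matrices $T(\boldsymbol a)$ with unit vectors $\boldsymbol a\in\mathbf R^{r+1}$. Products of attainable matrices are attainable.

We first show that $I-(1-t)\boldsymbol u\boldsymbol u^{\mathsf T}$ is attainable if $\|\boldsymbol u\|=1$ and $t$ is real with $0<|t|<1$. Identify the plane spanned by $J\boldsymbol u$ and $\boldsymbol e$ with $\mathbf C$, so that $J\boldsymbol u=1$. For $\boldsymbol a$ in this plane, $T(\boldsymbol a)$ fixes the orthogonal complement of the plane. If $y\ne0$ and $\boldsymbol a=e^{i\varphi}y/|y|$, then

$$T(\boldsymbol a)y=(1-\omega e^{i\varphi}\cos\varphi)\,y .$$

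Thus each factor can multiply the current image of $J\boldsymbol u$ by any point of the circle with diameter $[1-\omega,1]$. It suffices to write $t$ as a product of points of this circle.

For $z$ on the circle, $z\bar z$ takes all values in $[(1-\omega)^2,1]$. This settles $0<t<1$. The circle is tangent to the unit circle at $1$. For large $N$, it therefore contains a point $z_N$ with argument $\pi/N$ and modulus $1-O(N^{-2})$. The numbers $z_N^N$ are negative and tend to $-1$, which settles $-1<t<0$.

By the spectral theorem, every nonsingular symmetric matrix of norm less than one is now attainable. Let $X$ be any nonsingular matrix with $\|X\|<1$. The polar decomposition gives $X=R_1\cdots R_sY$ with Householder reflections $R_i$ and a symmetric $Y$ with $\|Y\|=\|X\|$. For $t<1$ close to $1$, the factorization

$$X=(tR_1)\cdots(tR_s)(t^{-s}Y)$$

shows that $X$ is attainable.

Take $P=P(C)$ and $X=P^{1/2}CP^{-1/2}$. By (2.3), $I-X^{\mathsf T}X=P^{-1}$, so $\|X\|\le\mu$. Choose $W'$ as above, and put $W=W'T(\boldsymbol e)^N$, where $|1-\omega|^N\le\varepsilon$. Then

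$$WJ=JX,\qquad\|W\boldsymbol e\|\le\varepsilon,\qquad\|W\|\le\mu+\varepsilon<1.$$

Let the columns of $A$ be the vectors in the product $W$, ordered as in (2.1). Since $W$ fixes $\mathcal R(A)^\perp$, the rank of $A$ is $r+1$. The eigenvalues of $W$ are those of $X$ together with $(W\boldsymbol e,\boldsymbol e)$.

Finally, put $Q=\gamma^{1/2}BJP^{1/2}$. By (2.2),

$$Q^{\mathsf T}Q=P^{1/2}(I-X^{\mathsf T}X)P^{1/2}=I,\qquad HQ=\gamma^{1/2}BJXP^{1/2}=QC.\qquad∎$$

The problem can be made overdetermined by multiplying $A$ from the left by a matrix with orthonormal columns.

By Lemma 2.1, for each $\boldsymbol v$ there is a $\boldsymbol b$ with $B^{(\ell)}\boldsymbol b=Q\boldsymbol v$. BA-GMRES then reproduces exactly the residual norms of GMRES for $(I-C^\ell)\boldsymbol y=\boldsymbol v$. This gives the following.

THEOREM 3.2. *Let $f_0\ge f_1\ge\dots\ge f_{r-1}>f_r=0$ and $\varepsilon>0$. Let $\nu_1,\dots,\nu_r$ be a list closed under conjugation, with $0<|\nu_i|<1$, such that $\nu_i^\ell=\nu_j^\ell$ only if $\nu_i=\nu_j$. Then there is a problem (1.1) with unit columns and rank $r+1$ for which BA-GMRES gives*

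$$\|B^{(\ell)}\boldsymbol r_k\|=f_k,\qquad k=0,1,\dots,r,$$

*and the nonunit eigenvalues of $H$ are $\nu_1,\dots,\nu_r$ and one number of modulus at most $\varepsilon$.*

*Proof.* Let $C_0$ be the real companion matrix with eigenvalues $\nu_i$. By the assumptions, $U=I-C_0^\ell$ is nonsingular and has one Jordan block for each distinct eigenvalue. Hence there is a real $\boldsymbol y$ such that $\boldsymbol y,U\boldsymbol y,\dots,U^{r-1}\boldsymbol y$ is a basis. Following [6], define $Y$ by

$$YU^j\boldsymbol y=\boldsymbol e_j\quad(1\le j<r),\qquad Y\boldsymbol y=\boldsymbol v:=\sum_{j=1}^r(f_{j-1}^2-f_j^2)^{1/2}\boldsymbol e_j .$$

It is nonsingular because $f_{r-1}>0$. Put $C=YC_0Y^{-1}$. For $k<r$, the $k$th GMRES residual norm for $I-C^\ell$ and $\boldsymbol v$ is the distance from $\boldsymbol v$ to $\operatorname{span}\{\boldsymbol e_1,\dots,\boldsymbol e_k\}$, which is $f_k$. For $k=r$, it is zero. Apply Theorem 3.1 to $C$, decreasing $\varepsilon$ if necessary. ∎

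In particular, all nonzero eigenvalues of $B^{(\ell)}A$ can be arbitrarily close to $1$ while BA-GMRES makes no progress for $\operatorname{rank}A-2$ iterations.

### 3.2. Problems of full column rank.

If $A$ has full column rank, then $\mu_\omega(A)\ge\rho(H)\ge|1-\omega|$, because $\det H=(1-\omega)^n$. Above this value, the following approximate realization holds. It rests on the unboundedness of triangular truncation, which Oswald [14] used to obtain lower bounds for SOR.

THEOREM 3.3. *Let $|1-\omega|<\mu<1$, and let $C\in\mathcal C_{\mu'}$ with $\mu'<\mu$. There exist nonsingular matrices $A_N$ with unit columns and $\mu_\omega(A_N)<\mu$, and matrices $Q_N$ with orthonormal columns, such that the iteration matrices $H_N$ satisfy*

$$\lim_{N\to\infty}\|H_N^jQ_N-Q_NC^j\|=0\qquad\text{for each }j\ge0.$$

*Proof.* Put $c=\gamma/(1-\mu^2)$. Expanding $(X-cI)(X-cI)^{\mathsf T}$ shows that, for a real square matrix $X$,

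$$\|X-cI\|<c\mu\iff(1-\mu^2)XX^{\mathsf T}\prec\gamma(X+X^{\mathsf T}-\gamma I). \tag{3.1}$$

These conditions hold for $X=\omega^{-1}I$, since $\mu>|1-\omega|$. Let $P=P(C)$ and $M_0=\gamma(I-C)^{\mathsf T}P$. By (2.3),

$$M_0+M_0^{\mathsf T}-\gamma I=\gamma(I-C)^{\mathsf T}P(I-C)=M_0(I-C). \tag{3.2}$$

Since $(1-\mu^2)P^2\prec P$, the conditions (3.1) also hold for $X=M_0$. Put $L_0=M_0-\omega^{-1}I$. The open convex set

$$\Omega=\{\zeta\in\mathbf C:\ \|(\omega^{-1}-c)I+\zeta L_0\|<c\mu\}$$

therefore contains $[0,1]$.

For $0<t<1$, the function $\phi(z)=\ln(1-tz)/\ln(1-t)$ has nonnegative Taylor coefficients, with $\phi(0)=0$ and $\phi(1)=1$. On the closed unit disc, its values lie within $O(1/|\ln(1-t)|)$ of $[0,1]$. Fix $t$ so that they lie in $\Omega$.

Let $Z_N$ be the lower shift matrix of order $N$, and define

$$M_N=\omega^{-1}I+\phi(Z_N)\otimes L_0,\qquad G_N=M_N+M_N^{\mathsf T}-\gamma I .$$

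The matrix $M_N-cI$ is a section of a block Toeplitz operator whose symbol has norm less than $c\mu$. Thus $M_N$ satisfies (3.1). It follows that $G_N$ is positive definite, and that $M_N$ and $M_N^{-1}$ are bounded uniformly in $N$.

The matrix $M_N$ is lower triangular with diagonal entries $\omega^{-1}$. Hence $G_N$ has unit diagonal, and $M_N$ is its SOR splitting matrix. Take $A_N=G_N^{1/2}$. By (2.2) and (3.1),

$$1-\mu_\omega(A_N)^2=\gamma\,\lambda_{\min}(M_N^{-1}G_NM_N^{-\mathsf T})>1-\mu^2 .$$

Let $\boldsymbol u_N=N^{-1/2}(1,\dots,1)^{\mathsf T}$ and $Q_N=\boldsymbol u_N\otimes I$. We have $\|Z_N^j\boldsymbol u_N-\boldsymbol u_N\|^2=\min\{1,j/N\}$, and likewise for $Z_N^{\mathsf T}$. By dominated convergence, $M_NQ_N-Q_NM_0$ and $M_N^{\mathsf T}Q_N-Q_NM_0^{\mathsf T}$ tend to zero in norm. By (3.2), so does

$$M_N(H_NQ_N-Q_NC)=M_NQ_N(I-C)-G_NQ_N .$$

Since $M_N^{-1}$ and $H_N$ are uniformly bounded, the assertion follows by induction on $j$. ∎

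## 4. Convergence bound for NR-SOR inner-iteration BA-GMRES.

In this section, $0<\mu<1$, and

$$\lambda=\mu^\ell,\qquad\Gamma=1+\mu^2+\dots+\mu^{2\ell}=1+\frac{\mu^2(1-\lambda^2)}{1-\mu^2}.$$

For a parameter $0<x<1$, we write

$$\sigma=\lambda x,\qquad\theta=\lambda^2x,\qquad\alpha=\sqrt{(1-x)(1-\theta)} .$$

Both the upper and the lower bound use the identity

$$|w-\sigma|^2=|1-\sigma w|^2=\alpha^2+x|1-\lambda w|^2,\qquad|w|=1, \tag{4.1}$$

which is checked by expanding the squares.

### 4.1. Upper bound.

The stationary iteration corresponds to $q(\zeta)=\zeta^k$. For this polynomial, Lemma 2.3 gives only $\|S^{k\ell}\|=(1-\mu^2)^{-1/2}\mu^{k\ell}$, with a constant that is unbounded as $\mu\to1$. A better polynomial removes this growth.

THEOREM 4.1. *Assume that $A$ has unit columns and $\mu_\omega(A)\le\mu$. Then, for any rank, all $\boldsymbol b\in\mathbf R^m$, and all $k\ge1$, BA-GMRES with $\ell$ NR-SOR inner iterations satisfies*

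$$\|B^{(\ell)}\boldsymbol r_k\|\le\Gamma^{1/2}\mu^{k\ell}\,\|B^{(\ell)}\boldsymbol r_0\|.$$

*Proof.* Suppose that $F$ and $E$ are analytic on the closed unit disc, have real coefficients, and satisfy

$$|F|^2+|E|^2=1\ \text{ on the unit circle},\qquad E(0)^2=\mu^2\bigl(1-F(0)^2\bigr). \tag{4.2}$$

Since $\int|E(z^\ell)g|^2\ge E(0)^2g(0)^2$, formula (2.5) gives

$$\|F(z^\ell)g\|_\mu^2\le\int|g|^2-\bigl(E(0)^2+\mu^2F(0)^2\bigr)g(0)^2=\|g\|_\mu^2 .$$

Suppose also that $F$ is a polynomial of degree at most $k$ with $F(1/\lambda)\neq0$. Then $q(\zeta)=F(\zeta/\lambda)/F(1/\lambda)$ belongs to $\mathcal P_k$, and $q(S^\ell)^*$ is multiplication by $F(z^\ell)/F(1/\lambda)$. By Lemmas 2.1 and 2.3, the relative residual is at most $1/|F(1/\lambda)|$. It remains to construct $F$ and $E$.

Choose $x\in(0,\mu^2)$ such that

$$x=\mu^2\bigl(1-(1-x)\delta\bigr),\qquad\delta=(\lambda x)^{2k}. \tag{4.3}$$

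Such an $x$ exists, since the left side is smaller than the right side at $x=0$ and larger at $x=\mu^2$. Define $c,s>0$ by

$$c^2+s^2=1,\qquad\frac sc=\frac{\alpha\sigma^{k+1}}{\sqrt x\,(1-\theta)},\qquad\text{so that}\qquad\frac{s^2}{c^2}=\frac{(1-x)\theta\delta}{1-\theta}.$$

Set

$$F(w)=\frac{c\alpha w^{k+1}-s\sqrt x\,(1-\lambda w)}{w-\sigma},\qquad E(w)=\frac{s\alpha w^{k+1}+c\sqrt x\,(1-\lambda w)}{1-\sigma w}.$$

The numerator of $F$ vanishes at $w=\sigma$, so $F$ is a polynomial of degree $k$. The two numerators are obtained from the pair $(\alpha w^{k+1},\sqrt x(1-\lambda w))$ by a plane rotation. Hence (4.1) gives the first condition in (4.2).

Next, $F(0)^2=s^2/\theta$ and $E(0)^2=c^2x$. By (4.3),

$$\mu^2\bigl(1-F(0)^2\bigr)=c^2\mu^2\Bigl(1-\frac{s^2}{c^2}\,\frac{1-\theta}{\theta}\Bigr)=c^2\mu^2\bigl(1-(1-x)\delta\bigr)=E(0)^2,$$

which is the second condition.

Finally, $F(1/\lambda)=c\alpha\lambda^{-k}/(1-\theta)$, and (4.3) implies $x/(1-x)=\mu^2(1-\delta)/(1-\mu^2)$. Therefore,

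$$\frac{1}{\lambda^{2k}F(1/\lambda)^2}=\frac{1-\theta}{1-x}+\theta\delta=1+\frac{(1-\lambda^2)x}{1-x}+\theta\delta=1+(\Gamma-1)(1-\delta)+\theta\delta .$$

This is at most $\Gamma$, because $\theta<\mu^2\le\Gamma-1$. ∎

The proof bounds the norm of a fixed polynomial in $H$ on $\mathcal R(B)$. Scaling the columns of $A$ leaves $W$ unchanged and transforms $H$ by a diagonal similarity. For arbitrary nonzero columns, the bound therefore holds with the additional factor $\max_j\|\boldsymbol a_j\|/\min_j\|\boldsymbol a_j\|$.

### 4.2. Lower bound.

Let $\Psi_k$ be the supremum of $\|B^{(\ell)}\boldsymbol r_k\|/\|B^{(\ell)}\boldsymbol r_0\|$ over all problems (1.1), of all sizes, with unit columns, $\mu_\omega(A)\le\mu$, and $A^{\mathsf T}\boldsymbol b\ne\boldsymbol 0$.

THEOREM 4.2. *We have $\Psi_k\ge\mu^{k\ell}$ for every $k$, and*

$$\lim_{k\to\infty}\Psi_k/\mu^{k\ell}=\Gamma^{1/2}.$$

*If $\mu>|1-\omega|$, both statements remain true when the supremum is restricted to matrices of full column rank.*

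*Proof.* We first compute the GMRES residuals for $S^*$. Take $x=\mu^2$ in (4.1), write $w=z^\ell$, and let

$$g=\frac{1-\sigma w}{1-\lambda w}.$$

For $q\in\mathcal P_k$, expand $q(\lambda w)/(1-\lambda w)=\sum_{j\ge0}y_jw^j$. Then $y_j=\lambda^j$ for $j\ge k$, while $y_0,\dots,y_{k-1}$ are free. The coefficient of $w^j$ in $q(\lambda w)$ is $y_j-\lambda y_{j-1}$ for $j\ge1$. By (2.5) and (4.1),

$$\|q(\lambda w)g\|_\mu^2=\sum_{j=1}^k\bigl[\mu^2(y_j-\lambda y_{j-1})^2+\alpha^2y_{j-1}^2\bigr]+\frac{\alpha^2\lambda^{2k}}{1-\lambda^2}.$$

In particular, $\|g\|_\mu^2=\alpha^2/(1-\lambda^2)$. Minimizing over $y_0,y_1,\dots,y_{k-1}$ in turn shows that the minimum of the sum is $d_k\lambda^{2k}$, where

$$d_0=0,\qquad d_{j+1}=\min_{y}\bigl[\mu^2(1-\lambda y)^2+(\alpha^2+d_j)y^2\bigr]=\frac{\mu^2(\alpha^2+d_j)}{\alpha^2+d_j+\theta}.$$

This map is increasing and bounded, so $d_k$ increases to its unique positive fixed point, $\mu^2(1-\theta)$. Hence

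$$\psi_k(S^*,g)^2=\Gamma_k\lambda^{2k},\qquad\Gamma_k:=1+\frac{(1-\lambda^2)d_k}{\alpha^2}\ge1,\qquad\Gamma_k\to\Gamma. \tag{4.4}$$

We pass from $S^*$ to $S$ by a transposition argument known for worst-case GMRES; see [5]. Let $h$ be the minimal residual in (4.4). Its orthogonality property gives $(q(S^\ell)^*g,h)=\|h\|^2$ for every $q\in\mathcal P_k$, with the inner product and norm of (2.5). Thus $\|g\|\,\|q(S^\ell)h\|\ge\|h\|^2$, and

$$\psi_k(S,h)\ge\Gamma_k^{1/2}\lambda^k>0. \tag{4.5}$$

The vectors $h,S^\ell h,\dots,S^{k\ell}h$ are linearly independent. Otherwise, a nonzero polynomial in $S^\ell$ of degree at most $k$ would annihilate $h$. Since $I-S^\ell$ is injective, we could remove its zeros at $1$, contradicting (4.5).

Whenever the Gram matrix $K$ of such Krylov vectors is nonsingular, $\psi_k^{-2}=K_{00}\sum_{i,j}(K^{-1})_{ij}$. Hence $\psi_k$ is continuous under small perturbations of these vectors.

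Replace $h$ by a nearby vector in $\mathcal D$, restrict $S$ to the corresponding finite-dimensional invariant subspace, and multiply it by a number slightly less than one. By (2.4), this gives a nonsingular $C\in\mathcal C_{\mu'}$ with $\mu'<\mu$, and a vector $\boldsymbol v$, such that $\psi_k(C,\boldsymbol v)$ is arbitrarily close to $\psi_k(S,h)$. Theorem 3.1 and Lemma 2.1 now give $\Psi_k\ge\Gamma_k^{1/2}\lambda^k$.

If $\mu>|1-\omega|$, we use Theorem 3.3 instead. Then $\psi_k(H_N,Q_N\boldsymbol v)\to\psi_k(C,\boldsymbol v)$, which gives the same lower bound for full column rank. In both cases, Theorem 4.1 supplies the matching upper bound. ∎

Since $\Gamma$ increases to $\ell+1$ as $\mu\to1$, we obtain the following.

COROLLARY 4.3. *Fix $\omega$ and $\ell$. The smallest constant $c$ such that*

$$\|B^{(\ell)}\boldsymbol r_k\|\le c\,\mu_\omega(A)^{k\ell}\,\|B^{(\ell)}\boldsymbol r_0\|$$

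*holds for all $k\ge1$ and all problems with unit columns is $\sqrt{\ell+1}$. The same is true for problems of full column rank. In particular, the constant $2$ of (1.2) is admissible here if and only if $\ell\le3$.*

Thus, for a given $\mu$, the outer iteration does not improve the worst-case rate per sweep. What it gains is a bounded constant.

### 4.3. Restarted method.

Algorithm 2.1 of [10] restarts after $p$ outer iterations. Theorem 4.1 guarantees its convergence if $\Gamma\mu^{2p\ell}<1$. A sharper answer is given by the sign of

$$\chi(\mu)=\min\Bigl\{\sum_{i,j=0}^pE_iE_j\,\mu^{-\ell|i-j|}\ :\ E_j\in\mathbf R,\ \ \sum_{j=0}^pE_j^2=1,\ \ E_0\ge\mu\Bigr\}.$$

THEOREM 4.4. *Consider BA-GMRES($p$) with $\ell$ NR-SOR inner iterations for problems with unit columns, any rank, and $\mu_\omega(A)\le\mu$.*

(a) *If $\chi(\mu)<0$, then each cycle reduces $\|B^{(\ell)}\boldsymbol r\|$ by at least a factor less than one that depends only on $\mu$, $p$, and $\ell$. The iterates converge to a least squares solution.*

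(b) *If $\chi(\mu)>0$, then there is such a problem with $A^{\mathsf T}\boldsymbol b\ne\boldsymbol 0$ for which all iterates are zero.*

*Proof.* For a real polynomial $E(w)=\sum_{j=0}^pE_jw^j$, put

$$\phi_E(w)=\sum_{i,j=0}^pE_iE_jw^{|i-j|}.$$

This is the unique real polynomial whose real part on the unit circle is $|E|^2$. We have $\phi_E(0)=\sum_jE_j^2$, and the objective in the definition of $\chi$ is $\phi_E(1/\lambda)$. For any real polynomial $\phi$, (2.5) gives

$$(\phi(S^\ell/\lambda)\eta,\eta)=\int\operatorname{Re}\phi(z^\ell)\,|g|^2-\mu^2\phi(0)g(0)^2. \tag{4.6}$$

(a) Let $E$ attain the minimum. For $\phi=\phi_E$, the right side of (4.6) is at least $(E_0^2-\mu^2)g(0)^2\ge0$. Let $C=H|_{\mathcal R(B)}$ and $U=\phi_E(C^\ell/\lambda)-\chi I$. By Lemma 2.3,

$$(U\boldsymbol v,\boldsymbol v)\ge|\chi|\,\|\boldsymbol v\|^2,\qquad\|U\|\le\tau:=\|\phi_E(S^\ell/\lambda)-\chi I\|.$$

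As in [3], it follows that $\|I-|\chi|\tau^{-2}U\|^2\le1-\chi^2/\tau^2$. The matrix on the left is $q(C^\ell)$ for some $q\in\mathcal P_p$, which proves the reduction. The iterates lie in $\mathcal R(B)$, where $I-H^\ell$ is invertible. They therefore converge to a point with $B^{(\ell)}\boldsymbol r=\boldsymbol 0$, that is, with $A^{\mathsf T}\boldsymbol r=\boldsymbol 0$.

(b) The function $\chi$ is continuous, so we may decrease $\mu$ slightly and keep $\chi(\mu)>0$. By Theorem 3.1, it then suffices to find a nonsingular $C\in\mathcal C_\mu$ and a unit vector $\boldsymbol v$ with

$$(C^{j\ell}\boldsymbol v,\boldsymbol v)=1,\qquad j=1,\dots,p. \tag{4.7}$$

Indeed, (4.7) gives $(q(C^\ell)\boldsymbol v,\boldsymbol v)=1$ for all $q\in\mathcal P_p$, so that every cycle returns its starting point.

We use the convex hull of the generalized field of values, as in [4]. Let $\mathcal F\subset\mathbf R^p$ be the convex hull of the points $\bigl((S^{j\ell}\eta,\eta)\bigr)_{j=1}^p$ with $\eta\in\mathcal D$ and $\|\eta\|=1$. Suppose that $(1,\dots,1)$ is a convex combination of such points, with weights $t_i$ and vectors $\eta^{(i)}$. Then (4.7) holds for the direct sum $C$ of the corresponding restrictions of $S$ and for $\boldsymbol v=\bigoplus_it_i^{1/2}\eta^{(i)}$.

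It remains to exclude $(1,\dots,1)\notin\mathcal F$. In that case, a separating hyperplane gives a nonzero real polynomial

$$\phi(w)=\sum_{j=1}^pc_j\bigl((\lambda w)^j-1\bigr)$$

for which (4.6) is nonnegative on $\mathcal D$, and hence for all $\eta$. Restricting to functions of $w=z^\ell$, we obtain

$$\int\operatorname{Re}\phi\,|g|^2\ge\mu^2\phi(0)g(0)^2 \tag{4.8}$$

for all $g(w)$ with real square summable coefficients.

Replacing $g$ by $wg$ shows that the left side of (4.8) is always nonnegative. By the Fejér–Riesz theorem, $|g|^2$ can be any nonnegative even trigonometric polynomial, so $\operatorname{Re}\phi\ge0$ on the circle. The same theorem gives $\phi=\phi_E$ for a real polynomial $E$ of degree at most $p$ without zeros in the open unit disc. We normalize so that $\phi(0)=\sum_jE_j^2=1$ and $E_0>0$.

Take $g(w)=1/E(tw)$ in (4.8) and let $t\uparrow1$. Factoring $E$ shows that $|E(w)/E(tw)|\le2^p$ on the circle, and this quotient tends to $1$ almost everywhere. Hence $1\ge\mu^2/E_0^2$. Thus $E$ is feasible in the definition of $\chi$, and $\chi(\mu)\le\phi(1/\lambda)=0$, a contradiction. ∎

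For $p=1$, we have $\chi(\mu)=1-\mu^{-\ell}<0$ if $\mu^2\le1/2$, and $\chi(\mu)=1-2\mu^{1-\ell}\sqrt{1-\mu^2}$ otherwise. Hence BA-GMRES(1) always converges if

$$\mu^{2\ell-2}<4(1-\mu^2),$$

and can stagnate permanently under the reverse strict inequality. For $\ell=1,2,3$, the thresholds for the NR-SSOR convergence factor $\mu^2$ are $3/4$, $4/5$, and $2\sqrt2-2$.

## 5. Conclusions.

For least squares problems with unit columns and arbitrary rank, NR-SOR can reproduce any nonsingular real iteration matrix of spectral radius less than one, together with its Euclidean geometry. Clustering of the eigenvalues of $B^{(\ell)}A$ therefore does not by itself imply fast convergence of BA-GMRES.

The convergence factor $\mu^2$ of NR-SSOR does control the method. It yields the bound (1.3), whose rate and constant are optimal. It also decides whether convergence of the restarted method can be guaranteed, except in the case $\chi(\mu)=0$, which we have not treated.

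The lower bounds concern problems of unrestricted size and sparsity, and the constructions may need many columns. Better bounds for NR-SOR must use information beyond $\mu$, such as the dimension or the sparsity pattern.
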